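# Coding Across Groups in GDD-Based Coded Distributed Computing: New Schemes, a Converse, and the Cost of the Binary Field

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheng, Wu, Li and Wu built a cascaded coded distributed computing scheme from any group divisible $t$-design ($t$-GDD). Two files from the same group never share a worker, and their scheme sends the intermediate values linking such files uncoded. We ask how much of this cost is unavoidable under their data placement and function assignment. For $N$ files, group size $q\ge2$ and block size $M$, write the communication load as $\frac{N-1}{2N}+\theta\frac{q-1}{2N}$, so that their scheme has $\theta=1$. We give a binary scheme with $\theta=1/t$ for every $t$-GDD. We prove that every scheme, linear or not, has $\theta\ge 1/M-o(1)$ when $M$ is fixed and $N\to\infty$. This bound is attained when $t=M$, and on the GDDs of certain parity-check and Reed–Solomon codes. On the latter GDDs, linear delivery in the characteristic of the code cannot attain it. For the addition table of $\mathbb F_{2^k}$ with $k\to\infty$, the known load is $2/3$, the best linear load in characteristic two is $7/12$, and the optimal load is $5/9$, reached by a ternary scheme. Finally, for $M$ a power of two, we construct $2$-GDDs of index one with binary schemes having $\theta=O(M^{-0.415})$.

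## I. Introduction

Exchanging data among workers is a major cost in MapReduce systems. Coded distributed computing (CDC), introduced by Li *et al.* [2], lowers this cost by repeating Map computations and multicasting coded signals. A cascaded $(K,r,s,N,Q)$ system has $K$ workers, $N$ files and $Q$ output functions. Every file is mapped $r$ times and every function is computed $s$ times. The scheme in [2] needs $\binom Kr$ files and $\binom Ks$ functions, and later works reduce these numbers with hypercubes [3], placement delivery arrays [4], combinatorial designs [1], [5] and grouping [6].

### A. Research Motivation

In the construction of Cheng, Wu, Li and Wu [1], the points of a design index both the files and the functions, and the blocks are the workers. Let $v_{y,x}$ be the intermediate value of function $y$ on file $x$. If a block contains $x$ and $y$, that worker sends $v_{x,y}\oplus v_{y,x}$, which serves everyone who needs either value.

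In a GDD no block contains two points of the same group. For these pairs, [1] sends both values uncoded. The Golomb ruler scheme in [5] also spends two transmissions on each pair that lies in no block. The extra cost is substantial when there are few groups: with three large groups it raises the load from $1/2$ to $2/3$. This suggests the following question.

> *What is the true communication cost of a pair of files that no worker stores together?*

Known results do not settle it. The optimality result of [1] concerns one-shot linear delivery with many groups, and identifies the leading term $1/2$. The converse of Yu *et al.* [8], also obtained by Krishnan *et al.* [9], applies to any placement, but it assigns these pairs an extra cost that vanishes as $r$ grows. Wang and Wu [7] give schemes for arbitrary pre-set placements and sufficient conditions for meeting that converse. We will see that, for fixed block size, it cannot be met on large GDDs.

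### B. Contribution and Organization

We measure the extra cost by an *overhead* $\theta$, defined in (1) below. Table I lists the results.

**Table I.** Overheads under the GDD placement. The $o(1)$ terms are for fixed $M$ and $N\to\infty$.

| Result | Design | Delivery | Overhead |
|---|---|---|---|
| [1] | any $t$-GDD | binary | $1$ |
| Theorem 1 | any $t$-GDD | any field | $1/t$ |
| Theorem 2 | any $t$-GDD | arbitrary | $\ge 1/M-o(1)$ |
| Theorem 3, part 1 | linear MDS code of characteristic $p$, $t<M$ | linear, characteristic $p$ | $\ge\frac{t+1}{tM}-o(1)$ |
| Theorem 3, part 2 | code of Type I or II (Definition 2) | linear, characteristic $\ne p$ | $1/M$ |
| Theorem 4 | special $2$-GDDs, $\lambda=1$, $M=2^k$ | binary | $\le 2(3^k+1)/4^k+o(1)$ |

- We code several same-group pairs jointly. This improves the scheme of [1] on every GDD with $q\ge2$, with the same $K,r,s,N,Q$ and the same field.
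- We prove an information-theoretic converse that is asymptotically tight on several infinite families.
- We show that binary linear delivery, one of the attractions of [1], can be strictly suboptimal. This happens on the natural family extending the GDD used as the example in [1].

The field characteristic is known to matter in network coding [11] and index coding [12], [13], often through specially built instances based on the Fano and non-Fano matroids. Example 2 rests on the same phenomenon, here arising in an existing CDC placement.

Sections II and III give the model and the designs. Section IV states the main results, and Section V presents the schemes. Section VI treats designs of index one, and Section VII concludes. The converse proofs are in the appendices.

### C. Notations

We write $[a]=\{1,\dots,a\}$. The symbol $\mathbb F$ denotes the finite field used for delivery. It need not be related to the field $\mathbb F_q$ used to construct a design. Lengths and entropies are measured in units of one intermediate value (IV).

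## II. Problem Formulation

Let $(\mathcal X,\mathfrak B)$ be a design with $N$ points. As in [1], there is one file and one output function for each point, and one worker for each block. The IVs $v_{y,x}$ form an $N\times N$ array. For $\mathcal A\subseteq\mathcal X$, let $C_{\mathcal A}$ be the set of IVs in the columns $x\in\mathcal A$.

- **Map phase.** Worker $\mathcal B$ stores the files in $\mathcal B$ and computes $C_{\mathcal B}$.
- **Shuffle phase.** Worker $\mathcal B$ broadcasts a message $X_{\mathcal B}$, which is a function of $C_{\mathcal B}$. Let $X$ be the collection of all messages and $\ell$ their total length.
- **Reduce phase.** From $(X,C_{\mathcal B})$, worker $\mathcal B$ recovers without error every row $y\in\mathcal B$ of the array.

As in the converse of [2], the IVs are independent and uniform on $T$ bits. The communication load is $L=\ell/N^2$.

A scheme is *$\mathbb F$-linear* if the IVs are vectors in $\mathbb F^T$ and the messages are $\mathbb F$-linear functions of them. We allow splitting into packets and joint decoding of any number of signals. Any $\mathbb F$-linear scheme can be run on binary IVs: each worker encodes its IVs injectively over $\mathbb F$ and converts its message back to bits. The relative loss tends to zero as $T\to\infty$.

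For a GDD with $m$ groups of size $q\ge2$, call two distinct points *twins* if they lie in the same group. There are $n=m\binom q2$ twin pairs. Define the **overhead** $\theta$ of a scheme by
$$\ell=\binom N2+\theta n,\qquad\text{equivalently}\qquad L=\frac{N-1}{2N}+\theta\,\frac{q-1}{2N}.\tag{1}$$
The load $\frac12+\frac{q-2}{2mq}$ of [1, Theorem 2] corresponds to $\theta=1$. Let $\theta^*$ be the infimum of $\theta$ over all schemes and all $T$, and let $\theta_{\mathbb F}$ be the infimum over $\mathbb F$-linear schemes. By the conversion above, $\theta^*\le\theta_{\mathbb F}$.

## III. Preliminary: Combinatorial Design Structures

**Definition 1** ([14]). Let $2\le t\le M\le m$. A $t$-$(m,q,M,\lambda)$ GDD has $N=mq$ points, partitioned into groups $\mathcal G_1,\dots,\mathcal G_m$ of size $q$, and a family of blocks of size $M$. No block contains twins, and any $t$ points from distinct groups lie in exactly $\lambda$ blocks.

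We assume $q\ge2$ throughout. Every point lies in the same number $r$ of blocks, and any two points from different groups lie in the same number $\lambda_2\ge1$ of blocks. Counting gives
$$r(M-1)=\lambda_2(N-q).\tag{2}$$

In a linear $[M,t]$ MDS code $\mathcal C$ over $\mathbb F_q$, any $t$ coordinates take each value in $\mathbb F_q^t$ exactly once. Such a code gives a $t$-$(M,q,M,1)$ GDD. Its points are $(i,a)\in[M]\times\mathbb F_q$, grouped by $i$, and each codeword $\mathbf c$ gives the block $\{(i,c_i):i\in[M]\}$.

**Definition 2.** Let $p$ be the characteristic of $\mathbb F_q$. We use two types of MDS codes.

- *Type I.* Here $M=t+1>p$, and $\mathcal C=\{\mathbf c:c_1+\dots+c_M=0\}$.
- *Type II.* Here $p=2$, $\mathbb F_{2^j}\subseteq\mathbb F_q$ and $2^{j-1}\le t<M<2^j$. The code consists of the evaluations of the polynomials in $\mathrm{span}(z,z^2,\dots,z^t)$ at distinct nonzero elements $\alpha_1,\dots,\alpha_M$ of $\mathbb F_{2^j}$.

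**Example 1.** For $q=2^k$ and $M=3$, the Type I GDD is the addition table of $\mathbb F_q$, a Latin square. It gives $K=q^2$, $r=s=q$ and $N=Q=3q$. For $q=2$ it is the example in [1], with groups $\{1,2\},\{3,4\},\{5,6\}$ and blocks $\{1,3,5\},\{1,4,6\},\{2,4,5\},\{2,3,6\}$. □

## IV. Main Results

The first result holds for every GDD. It is proved in Section V-A.

**Theorem 1** (Cross-group scheme). For every $t$-$(m,q,M,\lambda)$ GDD and every finite field $\mathbb F$, including $\mathbb F_2$, there is an $\mathbb F$-linear scheme with overhead $1/t$. Its load is
$$L=\frac{N-1}{2N}+\frac{q-1}{2tN}.$$

To state the converses, put
$$\rho=\left(\frac{2M^2\ln(4N)}{N}\right)^{1/(M-1)},\qquad \varepsilon=2M\rho.\tag{3}$$
For fixed $M$, we have $\varepsilon\to0$ as $N\to\infty$, whichever of $m$ and $q$ grows. The next theorem is proved in Appendix B.

**Theorem 2** (Converse). For every $t$-$(m,q,M,\lambda)$ GDD, $\theta^*\ge\frac1M-\varepsilon$.

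Between $1/M$ and $1/t$, the answer can depend on the delivery field.

**Theorem 3** (Role of the characteristic). Consider the GDD of a linear $[M,t]$ MDS code $\mathcal C$ over a field $\mathbb F_q$ of characteristic $p$, where $2\le t<M$.

1. If $\mathbb F$ has characteristic $p$, then $\theta_{\mathbb F}\ge\frac{t+1}{tM}-\varepsilon$.
2. If $\mathbb F$ has any other characteristic and $\mathcal C$ is of Type I or II, then $\theta_{\mathbb F}\le\frac1M$.

Part 1 is proved in Appendix C, and part 2 in Section V-B.

### A. Asymptotic Optimality

Combining the three theorems gives the following.

**Corollary 1.** Fix $t$ and $M$, and let $N\to\infty$.

1. If $t=M$, then $\theta^*\to1/M$, and the binary scheme of Theorem 1 attains this limit.
2. For codes of Type I or II, $\theta^*\to1/M$. Linear delivery attains this limit if and only if its characteristic differs from $p$.
3. For any linear MDS code with $M=t+1$ and any $\mathbb F$ of characteristic $p$, $\theta_{\mathbb F}\to1/t$.

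By (1), for fixed $m$ and $q\to\infty$, overhead $\theta$ means load $\frac12+\frac{\theta}{2m}$. In this regime the results concern the leading term of the load.

**Corollary 2.** For the addition table of $\mathbb F_{2^k}$, as $k\to\infty$, the optimal load tends to $5/9$. The optimal load of linear schemes in characteristic two tends to $7/12$.

Thus, on a binary network, the workers gain by converting their IVs to ternary before coding.

### B. Comparisons with Earlier Works

The converse of [8, Lemma 1] and [9, Theorem 1] charges $\frac{d}{a+d-1}$ for each IV that is known to $a$ workers and needed by $d$ others. In a GDD this charge is $\frac{r-\lambda_2}{2r-\lambda_2-1}\le\frac12$ for an IV joining different groups, and $\frac r{2r-1}$ for an IV joining twins. The resulting lower bound on $\theta$ is at most $\frac1{2r-1}$. By (2), this tends to zero for fixed $M$, whereas the bound of Theorem 2 tends to $1/M$.

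Table II compares the loads. All entries refer to the GDD placement; other placements with the same $K,r,s$ may have smaller loads.

**Table II.** Limiting loads as $q\to\infty$.

| Design | Scheme of [1] | Best linear, characteristic 2 | Optimal | Converse of [8], [9] |
|---|---|---|---|---|
| $t=M=m$ | $\frac12+\frac1{2m}$ | $\frac12+\frac1{2m^2}$ | $\frac12+\frac1{2m^2}$ | $\le\frac12$ |
| Type I, $q=2^k$ | $\frac12+\frac1{2M}$ | $\frac12+\frac1{2M(M-1)}$ | $\frac12+\frac1{2M^2}$ | $\le\frac12$ |
| Addition table of $\mathbb F_{2^k}$ | $\frac23$ | $\frac7{12}$ | $\frac59$ | $\frac12$ |

## V. Schemes for Theorem 1 and Theorem 3

All our schemes make the differences $v_{x,y}-v_{y,x}$, for $x\ne y$, known to everyone. As observed in [1], this is enough: a worker containing $y$ has computed $v_{x,y}$, so it obtains $v_{y,x}$.

For points in different groups we follow [1] and let a common block send the difference. This costs $\binom N2-n$. Hence, if the $n$ twin differences are delivered at total cost $(1+\theta)n$, the overhead is $\theta$.

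No worker can compute a twin difference. We obtain these differences by combining signals from several workers.

**Definition 3.** Take $w$ twin pairs $\{x_i^0,x_i^1\}$, $i\in[w]$, from $w$ distinct groups. Call $\mathbf a\in\{0,1\}^w$ *available* if some block contains $\{x_1^{a_1},\dots,x_w^{a_w}\}$. The pairs form an *$\mathbb F$-frame of width $w$* if there are $w+1$ available vectors that are affinely independent over $\mathbb F$.

**Delivery Strategy 1.** In a frame, let $b_i^0=v_{x_i^1,x_i^0}$ and $b_i^1=v_{x_i^0,x_i^1}$. Every worker containing $x_i^a$ knows $b_i^a$. For each of the $w+1$ chosen vectors $\mathbf a$, a worker containing $\{x_1^{a_1},\dots,x_w^{a_w}\}$ sends
$$Y_{\mathbf a}=\sum_{i=1}^w b_i^{a_i}=\sum_{i=1}^w b_i^0+\sum_{i=1}^w a_i\,(b_i^1-b_i^0).\qquad\square$$

The vectors $(1,\mathbf a)$ form an invertible matrix. Therefore these $w+1$ signals determine all $w$ differences $b_i^1-b_i^0$.

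**Lemma 1.** Suppose that a multiset of $\mathbb F$-frames of width $w$ contains every twin pair exactly $\mu\ge1$ times. Then there is an $\mathbb F$-linear scheme with overhead $1/w$.

*Proof.* Split each twin IV into $\mu$ packets. Assign the $\mu$ packet indices of each pair to the $\mu$ frames containing it, and apply Delivery Strategy 1 to the packets. There are $\mu n/w$ frames, each costing $(w+1)/\mu$. The total cost is $(1+1/w)n$. □

### A. The Scheme in Theorem 1

Any $t$ twin pairs from distinct groups form a frame over every field. Indeed, Definition 1 makes every vector available, and $\mathbf 0,\mathbf e_1,\dots,\mathbf e_t$ are affinely independent.

Arrange the $n$ twin pairs on a circle so that their group indices run through $1,\dots,m$ repeatedly. Any $t$ consecutive pairs lie in distinct groups, and each pair belongs to exactly $t$ such windows. Lemma 1 with $w=\mu=t$ proves Theorem 1. □

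Each twin difference is recovered from just two signals, as $Y_{\mathbf e_i}-Y_{\mathbf 0}$. When $t\mid n$, disjoint windows can be used and no splitting is needed.

### B. The Scheme in Theorem 3

**Example 2.** In the six-point GDD of Example 1, the four workers send
$$\begin{aligned}Y_1&=v_{2,1}+v_{4,3}+v_{6,5},& Y_2&=v_{2,1}+v_{3,4}+v_{5,6},\\ Y_3&=v_{1,2}+v_{3,4}+v_{6,5},& Y_4&=v_{1,2}+v_{4,3}+v_{5,6}.\end{aligned}$$
Then $Y_1+Y_2-Y_3-Y_4=2(v_{2,1}-v_{1,2})$, and the other two differences are obtained in the same way. In odd characteristic this gives $\ell=16$, compared with $18$ in [1]. In characteristic two the four signals are dependent and decoding fails.

On this smallest design, the scheme of [2] also reaches $\ell=16$, in characteristic two. The separation in Corollary 2 is a statement about large $q$. □

For the general construction, let $\mathbb F$ have characteristic different from $p$. We claim that $\mathcal C$ contains $M+1$ words with entries in $\{0,1\}$ that are affinely independent when read over $\mathbb F$.

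- *Type I.* The code contains $\mathbf 0$ and all $0/1$ words of weight $p$. Since $p<M$, differences of these words give every $\mathbf e_i-\mathbf e_j$. A word of weight $p$ has nonzero coordinate sum in $\mathbb F$. So these words span $\mathbb F^M$, and we take $\mathbf 0$ together with a basis.
- *Type II.* Let $\mathrm{Tr}$ be the trace from $\mathbb F_{2^j}$ to $\mathbb F_2$. The polynomial $\mathrm{Tr}(\beta z)$ has degree at most $2^{j-1}\le t$ and no constant term. Hence $\mathbf a^\beta=(\mathrm{Tr}(\beta\alpha_i))_{i\in[M]}$ is a $0/1$ codeword for every $\beta\in\mathbb F_{2^j}$. The maps $\beta\mapsto1$ and $\beta\mapsto(-1)^{a_i^\beta}=1-2a_i^\beta$, $i\in[M]$, are $M+1$ distinct characters of $(\mathbb F_{2^j},+)$ with values in $\mathbb F$. Distinct characters are linearly independent, so the vectors $(1,\mathbf a^\beta)$ have rank $M+1$.

For $\mathbf c\in\mathcal C$ and $d\in\mathbb F_q\setminus\{0\}$, put $x_i^0=(i,c_i)$ and $x_i^1=(i,c_i+d)$. Every $0/1$ codeword $\mathbf a$ is available, because $\mathbf c+d\mathbf a\in\mathcal C$. By the claim, these pairs form an $\mathbb F$-frame of width $M$.

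As $(\mathbf c,d)$ varies, every twin pair occurs exactly $2q^{t-1}$ times. Lemma 1 now proves part 2 of Theorem 3. □

**Remark 1.** The bound of Theorem 2 can also be attained with $t<M$ and $q$ fixed. Double every point of a Steiner triple system on $m$ points, and place the six-point GDD on each triple. The result is a $2$-$(m,2,3,1)$ GDD in which every twin pair lies in $(m-1)/2$ copies of the frame of Example 2. Hence $\theta^*\to1/3$ as $m\to\infty$.

## VI. Extension: Designs of Index One with Small Overhead

For $t=2$ and $\lambda=1$, frames have width at most three. Indeed, two available vectors can agree in at most one position, and for $w\ge4$ at most two binary vectors have this property pairwise. It is natural to suspect that the overhead of such designs is at least $1/3-o(1)$. We show that this is false.

The idea is to make the unwanted sums $\sum_i b_i^0$ of different signals linearly dependent. We use the small binary rank of an affine plane, which goes back to [15] and also underlies the lifted codes of [16].

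Let $M=2^k$. Consider the incidence matrix of the $M^2$ points $(x,y)\in\mathbb F_M^2$ and the $M^2$ nonvertical lines $y=\alpha x+\beta$. Its entries are
$$1+(y+\alpha x+\beta)^{M-1}=1+\prod_{i=0}^{k-1}\left(y^{2^i}+\alpha^{2^i}x^{2^i}+\beta^{2^i}\right).$$
Expanding the product writes the matrix as a sum of $3^k+1$ matrices of rank at most one. So its rank $e$ over $\mathbb F_M$, and hence over $\mathbb F_2$, is at most $3^k+1$.

Give the nonvertical line $\Lambda$ with parameters $(\alpha,\beta)$ the distinguished point $z(\Lambda)=(\alpha,\alpha^2+\beta)$. This point lies on $\Lambda$, and $\Lambda\mapsto z(\Lambda)$ is a bijection onto $\mathbb F_M^2$.

**The design.** We use the standard inflation construction [14]. Let $d\ge2$ and $m=M^{2d}$.

1. Take the $d$-dimensional affine space over $\mathbb F_{M^2}$. Identify each of its lines with a copy of $\mathbb F_M^2$, which we call a *plane*. The lines of all the planes form a $2$-$(m,M,1)$ design. Each point lies in $\gamma=(m-1)/(M^2-1)$ planes.
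2. Replace each point $z$ by a group of size $q=M$. Put $\mu=\lfloor\gamma/\binom M2\rfloor\ge1$, and split each twin IV into $\mu$ packets.
3. Give each plane through $z$ one twin pair $\{z^0,z^1\}$ of that group and one packet index, so that every combination of a pair and an index is used once. Any remaining plane receives an arbitrary pair, with all-zero packets.
4. On the $M$ groups of each line of each plane, place a $2$-$(M,M,M,1)$ GDD, obtained from an $[M,2]$ Reed–Solomon code. For a nonvertical line $\Lambda$, label it so that
$$\{z^0:z\in\Lambda,\ z\ne z(\Lambda)\}\cup\{z(\Lambda)^1\}\tag{4}$$
is a block. This is possible because only one block is prescribed.

The result is a $2$-$(m,M,M,1)$ GDD.

**Delivery Strategy 2.** In a given plane, let $b_z^0$ and $b_z^1$ be the assigned packets of $v_{z^1,z^0}$ and $v_{z^0,z^1}$. Put $\delta_z=b_z^0\oplus b_z^1$ and $\sigma_\Lambda=\bigoplus_{z\in\Lambda}b_z^0$.

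1. For each nonvertical line $\Lambda$, the worker (4) sends $\sigma_\Lambda\oplus\delta_{z(\Lambda)}$, which is the sum of its $M$ packets.
2. Choose $e$ nonvertical lines whose incidence vectors form a basis. For each of them, $b^0_{z(\Lambda)}$ and $b^1_{z(\Lambda)}$ are sent uncoded. □

These signals reveal $\sigma_\Lambda$ for the basis lines, and hence for all nonvertical lines. The signals of the first step then reveal every $\delta_z$.

There are $m\gamma/M^2$ planes, and $\gamma<(\mu+1)\binom M2$. So the twin differences cost
$$\frac{m\gamma}{M^2}\cdot\frac{M^2+2e}{\mu}\le n\left(1+\frac1\mu\right)\left(1+\frac{2e}{M^2}\right).$$
Since $\mu\to\infty$ as $d\to\infty$, we have proved the following.

**Theorem 4.** Fix $M=2^k$. There are $2$-$(M^{2d},M,M,1)$ GDDs for which, as $d\to\infty$,
$$\theta_{\mathbb F_2}\le\frac{2(3^k+1)}{4^k}+o(1).$$
The first term is $O(M^{-0.415})$. □

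## VII. Conclusion

Under the GDD placement, a twin pair can always be served with $1+1/t$ transmissions on average. For fixed $M$ and large $N$, the total cost is at least that of one transmission per other pair and $1+1/M-o(1)$ per twin pair. On the GDDs of Type I and Type II codes this bound is attained, but not by linear delivery in the characteristic of the code.

We have not determined $\theta^*$ for every GDD. In particular, it remains open for a general Latin square, where we only know $1/3-o(1)\le\theta^*\le1/2$. Our converses also give no information for the $2$-$(p,p,p,1)$ GDDs of [1], whose block size grows with $N$, although Theorem 1 halves their overhead.

## Appendix A: A Chain-Rule Bound

We first find a small set of columns that allows any row to be decoded from its own column.

**Lemma 2.** There is a set $\mathcal S\subseteq\mathcal X$ with $|\mathcal S|\le2\rho N$ such that every point $y$ lies in a block $\mathcal B_y\subseteq\mathcal S\cup\{y\}$.

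*Proof.* If $\rho\ge1$, take $\mathcal S=\mathcal X$. Otherwise, fix $y$. A block through $y$ shares a second point with at most $(M-1)\lambda_2$ blocks through $y$, counting itself. By (2), a greedy choice gives at least $(N-q)/(M-1)^2\ge N/(2M^2)$ blocks that pairwise meet only in $y$.

Put each point in $\mathcal S$ independently with probability $\rho$. The probability that none of these blocks lies in $\mathcal S\cup\{y\}$ is at most $\exp(-\rho^{M-1}N/(2M^2))=1/(4N)$. So some $y$ fails with probability at most $1/4$. By Markov's inequality, $|\mathcal S|>2\rho N$ with probability at most $1/2$. Hence a suitable set exists. □

Fix such a set $\mathcal S$. The decoding requirement gives:

$$\text{if }\mathcal A\supseteq\mathcal S\cup\{y\},\text{ then row }y\text{ is a function of }(X,C_{\mathcal A}).\tag{5}$$

Let $\mathcal P_i=\mathcal G_i\setminus\mathcal S$ and $n_i=\binom{|\mathcal P_i|}2$. Split $C_{\mathcal P_i}$ into
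$$\Delta_i=\{v_{y,x}:x,y\in\mathcal P_i,\ x\neq y\}\qquad\text{and}\qquad O_i=C_{\mathcal P_i}\setminus\Delta_i.$$
For $\mathcal J\subseteq[m]\setminus\{i\}$, define
$$\mathcal Z(\mathcal J)=\mathcal S\cup\bigcup_{j\in\mathcal J}\mathcal P_j,\qquad h_i(\mathcal J)=H\big(\Delta_i\mid X,O_i,C_{\mathcal Z(\mathcal J)}\big).$$
Order the $m$ groups uniformly at random, and let $\mathcal J_i$ be the set of groups preceding group $i$.

The next lemma follows the chain-rule argument for acyclic side information [10], but keeps the terms $h_i$ for separate treatment.

**Lemma 3.** Let $0\le\kappa\le1/2$. If a scheme satisfies $\mathbb E\,h_i(\mathcal J_i)\le(1-\kappa)n_i$ for every $i$, then its overhead is at least $\kappa-\varepsilon$.

*Proof.* For every order of the groups,
$$\ell\ge H(X)=I(X;C_{\mathcal S})+\sum_i I\big(X;C_{\mathcal P_i}\mid C_{\mathcal Z(\mathcal J_i)}\big).\tag{6}$$

The blocks $\mathcal B_y$, $y\in\mathcal S$, have union $\mathcal S$. Add them one at a time. Let $\mathcal A$ be the union so far, and let $\mathcal E$ be the set of new points in the next block. All rows in $\mathcal A$ are determined by $(X,C_{\mathcal A})$, so $I(X;C_{\mathcal E}\mid C_{\mathcal A})\ge|\mathcal A||\mathcal E|$. Since $|\mathcal E|\le M$, summing gives
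$$I(X;C_{\mathcal S})\ge\binom{|\mathcal S|}2-\frac{M-1}2|\mathcal S|.$$

Now write $\mathcal Z=\mathcal Z(\mathcal J_i)$. By (5), the $|\mathcal Z||\mathcal P_i|$ entries of $O_i$ with row in $\mathcal Z$ are determined by $(X,C_{\mathcal Z})$. Therefore
$$\begin{aligned}I(X;C_{\mathcal P_i}\mid C_{\mathcal Z})&=I(X;O_i\mid C_{\mathcal Z})+I(X;\Delta_i\mid O_i,C_{\mathcal Z})\\&\ge|\mathcal Z||\mathcal P_i|+2n_i-h_i(\mathcal J_i).\end{aligned}$$

Counting pairs of points gives
$$\binom{|\mathcal S|}2+\sum_i\big(|\mathcal Z(\mathcal J_i)||\mathcal P_i|+n_i\big)=\binom N2.$$
Substituting into (6) and taking expectations, we obtain
$$\theta n\ge\kappa\sum_i n_i-\frac{M-1}{2}|\mathcal S|.$$
Finally, $\sum_i n_i\ge n-(q-1)|\mathcal S|$ and $|\mathcal S|/n\le4\rho/(q-1)$. Hence
$$\theta\ge\kappa-4\kappa\rho-\frac{2(M-1)\rho}{q-1}\ge\kappa-2M\rho.\qquad\square$$

## Appendix B: Proof of Theorem 2

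We verify the hypothesis of Lemma 3 with $\kappa=1/M$. As in [2] and [8], we use the fact that each message depends only on its sender's IVs. Here the point is that a message is determined as soon as all $M$ columns of its block are known.

Fix $i$ and $\mathcal J$, and fix an order on $\mathcal P_i$. For $x\in\mathcal P_i$, let $\Delta_x^-$ and $\Delta_x^+$ consist of the IVs $v_{y,x}$ with $y\in\mathcal P_i$ before and after $x$, respectively. Then $\sum_x|\Delta_x^+|=n_i$.

Expand $h_i(\mathcal J)$ by the chain rule, one column at a time. When column $x$ is reached, the columns of $\mathcal S$ and of all earlier points of $\mathcal P_i$ are known. By (5), $\Delta_x^-$ is then determined. Hence
$$h_i(\mathcal J)=\sum_{x\in\mathcal P_i}\Big(|\Delta_x^+|-I(X;\Delta_x^+\mid\Omega_x)\Big),\tag{7}$$
where $\Omega_x$ consists of $O_i$, $C_{\mathcal Z(\mathcal J)}$, $\Delta_x^-$ and the earlier columns of $\mathcal P_i$.

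Let $\Omega_x^*$ be the set of all IVs outside $\Delta_x^+$. It contains $\Omega_x$ and does not depend on $\mathcal J$. List the blocks through $x$ as $\mathcal B_1,\dots,\mathcal B_r$, and put
$$\omega_a=H\big(X_{\mathcal B_a}\mid X_{\mathcal B_1},\dots,X_{\mathcal B_{a-1}},\Omega_x^*\big)\ge0.$$

The messages of blocks avoiding $x$ are functions of $\Omega_x^*$. Each $v_{y,x}\in\Delta_x^+$ is decoded by a block through $y$, and that block avoids the twin $x$. So $(X,\Omega_x^*)$ determines $\Delta_x^+$, which gives
$$\sum_{a=1}^r\omega_a=H(X\mid\Omega_x^*)=|\Delta_x^+|.\tag{8}$$

Call $\mathcal B_a$ *ready* if its $M-1$ other points lie in groups of $\mathcal J$. The messages $X_{\rm ready}$ of the ready blocks are functions of $(\Omega_x,\Delta_x^+)$. Therefore
$$I(X;\Delta_x^+\mid\Omega_x)\ge H(X_{\rm ready}\mid\Omega_x)\ge H(X_{\rm ready}\mid\Omega_x^*)\ge\sum_{a:\ \mathcal B_a\text{ ready}}\omega_a.\tag{9}$$
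The last step uses the chain rule and the fact that conditioning reduces entropy, as in the usual proof of Shearer's lemma.

For $\mathcal J=\mathcal J_i$, a block is ready exactly when group $i$ comes last among the $M$ groups it meets. This has probability $1/M$. By (7)–(9),
$$\mathbb E\,h_i(\mathcal J_i)\le\left(1-\frac1M\right)n_i,$$
and Lemma 3 completes the proof. □

The same formulas give two facts used below:
$$h_i(\mathcal J)\le n_i\ \text{ for all }\mathcal J,\qquad h_i([m]\setminus\{i\})=0.\tag{10}$$

## Appendix C: Proof of Part 1 of Theorem 3

Here $m=M$, and the scheme is linear over a field $\mathbb F\supseteq\mathbb F_p$. Let $U$ be the space of IV arrays on which all messages vanish. Comparing an array with the zero array, the decoding requirement gives:

$$\text{if }u\in U\text{ vanishes on the columns of a block, it vanishes on the rows of that block.}\tag{11}$$

Fix $i$. Let $D(\mathcal J)$ be the space of restrictions to $\Delta_i$ of those $u\in U$ that vanish on $O_i$ and on $C_{\mathcal Z(\mathcal J)}$. By linearity, $h_i(\mathcal J)=\dim D(\mathcal J)/T$. For $j\ne i$, put $D_j=D([M]\setminus\{i,j\})$, which is a subspace of $D(\emptyset)$.

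**Lemma 4.** For every $t$-subset $\Gamma\subseteq[M]\setminus\{i\}$, we have $\bigcap_{j\in\Gamma}D_j=\{0\}$.

*Proof.* Let $w$ lie in the intersection, and extend it by zeros to all columns of $\mathcal G_i$. For each $j\in\Gamma$ there is an array $u^{(j)}\in U$ that equals $w$ on the columns of $\mathcal G_i$ and vanishes on all columns outside $\mathcal G_i\cup\mathcal G_j$.

Since $\mathcal C$ is a linear MDS code, there are $\eta_j\in\mathbb F_q$ such that
$$c_i=\sum_{j\in\Gamma}\eta_jc_j\qquad\text{for all }\mathbf c\in\mathcal C.$$
Fix distinct $y,z\in\mathbb F_q$. Choose $\mathbf c^0\in\mathcal C$ with $c_i^0=y$, and an additive map $\varphi:\mathbb F_q\to\mathbb F_p$ with $\varphi(z-y)\neq0$. Because $\mathbb F_p\subseteq\mathbb F$, the values of $\varphi$ can be used as scalars. Define an array $\tilde u$ as follows:

- for $j\in\Gamma$, column $(j,a)$ is $\varphi(\eta_j(a-c_j^0))$ times column $(j,a)$ of $u^{(j)}$;
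- column $(i,a)$ is $\varphi(a-y)$ times column $(i,a)$ of $w$;
- all other columns are zero.

For every $\mathbf c\in\mathcal C$, additivity gives
$$\varphi(c_i-y)=\sum_{j\in\Gamma}\varphi\big(\eta_j(c_j-c_j^0)\big).$$
Hence, on the columns of block $\mathbf c$, the array $\tilde u$ coincides with
$$\sum_{j\in\Gamma}\varphi\big(\eta_j(c_j-c_j^0)\big)\,u^{(j)}\in U.$$
The message of worker $\mathbf c$ depends only on these columns, so it vanishes on $\tilde u$. This holds for every worker, and thus $\tilde u\in U$.

By construction, $\tilde u$ vanishes on the columns of block $\mathbf c^0$. By (11), its row $(i,y)$ vanishes. The entry of this row in column $(i,z)$ is $\varphi(z-y)\,w_{(i,y),(i,z)}$, so $w_{(i,y),(i,z)}=0$. As $y\neq z$ were arbitrary, $w=0$. □

By Lemma 4, the codimensions in $D(\emptyset)$ of any $t$ of the spaces $D_j$ sum to at least $\dim D(\emptyset)$. Averaging over $\Gamma$ and using (10),
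$$\frac1{M-1}\sum_{j\ne i}h_i([M]\setminus\{i,j\})\le\left(1-\frac1t\right)h_i(\emptyset)\le\left(1-\frac1t\right)n_i.$$

With probability $1/M$, group $i$ comes last, and then $h_i(\mathcal J_i)=0$. With probability $1/M$ it comes second to last, and the last group is then uniform among the others. In all remaining cases $h_i(\mathcal J_i)\le n_i$. Therefore
$$\mathbb E\,h_i(\mathcal J_i)\le\left(1-\frac1M-\frac1{tM}\right)n_i.$$
Since $M\ge t+1$, the number $\kappa=\frac{t+1}{tM}$ is at most $1/2$. Lemma 3 completes the proof. □
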